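# On–Off Power Is the Best Worst-Case Commitment against Any Number of Cognitive Eavesdroppers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cognitive eavesdropper game of Khalil and Ekici, half-duplex secondary users (SUs) either transmit to a common destination or eavesdrop on a primary user (PU). For one SU, they showed that a commitment by the PU to a constant power dominates the Nash equilibrium, so the SU agrees to follow. We solve the game when the PU may commit to a random power and a random decoding order, for any number of heterogeneous, non-colluding SUs with complete information and linear costs. The SUs see the distribution but not the draw, and the PU expects the worst response that survives iterated strict dominance. We prove that on–off power is optimal and give a formula for the value. For one SU, the outcome is the best possible for the PU subject to SU participation, and it weakly Pareto-dominates every correlated equilibrium. For several SUs, Pareto dominance can fail. We prove instead that, under the optimal admission and decoding rule, no equilibrium strictly rewards all members of a coalition that refuses to follow. Finally, if the SUs' energy costs lie strictly inside their own capacity region, the value grows logarithmically as power becomes plentiful and cheap, with an explicit pre-log factor. The PU's Nash and constant-power Stackelberg utilities remain bounded.

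**Index Terms.** Cognitive radio, Stackelberg games, mixed commitment, physical layer security, multiple access.

## I. Introduction

In spectrum leasing, a licensed system admits unlicensed users when doing so improves its own performance. When performance is measured by secrecy rate, the usual benefit is that secondary transmissions interfere with an eavesdropper. Stackelberg models of secrecy in spectrum sharing appear in [2]–[5]. Khalil and Ekici [1] identified a different benefit. A half-duplex secondary user (SU) cannot listen while it transmits, so a primary user (PU) can protect its message by making transmission worthwhile for the SU.

The main result of [1], Theorem 3, concerns one SU and a PU that commits to a constant power. Both players weakly prefer the resulting outcome to the Nash equilibrium (NE), and the SU accepts the role of follower. For several SUs, [1] finds the best decoding order when received powers and energy costs are equal, and it asserts that dominance over the NE persists. We know of no later improvement of these results.

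Constant power is a costly restriction. An SU transmits only if the primary power lies below a threshold, and this threshold does not grow with the PU's resources. With random power, the SU only needs to recover its energy cost on average. However, the PU must then optimize over distributions on powers and on $N!$ decoding orders, with one incentive constraint per SU. A general convexity argument would allow up to $N+1$ power levels. We show that silence and one positive level suffice.

Several of our ingredients are known. Commitment to mixed strategies is studied in [6], [7]. In particular, von Stengel and Zamir [6] compare the leader's payoff with its correlated equilibrium payoffs in two-player games, and show that such comparisons can fail with several followers. Letting players choose whether to follow goes back to Hamilton and Slutsky [8]. The polymatroid description of successive decoding comes from [9], [10]. In wiretap problems, on–off power has been used as a suboptimal response to fading [11], and random scheduling as a way to confuse an eavesdropper [12]. Here it acts on incentives, and the channels are constant.

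We keep the utilities of [1], and evaluate a commitment by the worst response that survives iterated strict dominance. Our contributions are as follows.

1. We find the optimal randomized commitment for any number of heterogeneous SUs. It uses on–off power and makes transmission strictly dominant, at an arbitrarily small loss (Theorem 1).
2. For one SU, we strengthen [1, Theorem 3]. The outcome dominates all correlated equilibria, and no arrangement acceptable to the SU is better for the PU. We determine exactly when it beats constant power (Theorem 2).
3. We show that the multi-user dominance asserted in [1, Lemma 6] fails for two heterogeneous SUs. We prove a coalitional form of the statement that SUs accept to follow, for every $N$, under the optimal admission and decoding rule (Theorem 3).
4. We compute the pre-log factor of the value. Whenever it is positive, the gain over the equilibria of [1] is unbounded (Theorem 4).

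Section II gives background and Section III defines the game. Section IV derives the optimal commitment. Sections V and VI treat one SU and several SUs, and Section VII concludes.

## II. Background

### A. Multiple Access Channel and Polymatroids

Let $C(x)=\frac12\log_2(1+x)$. For a vector $v$ and a set $T$, write $v(T)=\sum_{i\in T}v_i$. In a priority order, $j\prec i$ means that user $j$ is decoded after user $i$ and therefore interferes with it. For received powers $q_i$ and noise-plus-interference level $z$, the successive decoding rates telescope:

$$\sum_{i\in T}C\Big(\frac{q_i}{z+q(\{j\in T:j\prec i\})}\Big)=C\Big(\frac{q(T)}{z}\Big).\tag{1}$$

**Fact 1** (Edmonds [9]). Let $h$ be a nondecreasing submodular function on the subsets of $S$, with $h(\emptyset)=0$. Every $v\ge0$ with $v(T)\le h(T)$ for all $T$ is dominated coordinatewise by a convex combination of greedy vectors. The greedy vector of an order has coordinates $h(\{j:j\preceq i\})-h(\{j:j\prec i\})$.

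### B. Optimization and Game Theory Basics

The probability laws on a compact interval form a convex, weakly compact set. Lagrange duality [13, Ch. 8] therefore gives the following.

**Fact 2.** Let $F,F_1,\dots,F_m$ be continuous on a compact interval, and suppose some law satisfies $\mathbb EF_j<s_j$ for all $j$. Then the maximum of $\mathbb EF$ subject to $\mathbb EF_j\le s_j$ for all $j$ is attained. For some $\lambda\ge0$, it equals
$$\max_P\Big[F(P)-\sum_j\lambda_jF_j(P)\Big]+\sum_j\lambda_js_j.$$

Nash equilibria may be mixed. A *correlated equilibrium* is a joint law of actions under which each player's action is almost surely a best response to the conditional law of the others' actions. One outcome *dominates* another if every player weakly prefers it. We write $\delta_P$ for the point mass at $P$ and $\mathbf 1_S$ for the indicator vector of $S$.

## III. Cognitive Eavesdropper Game with Randomized Commitment

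The PU chooses a power $P\in[0,P^{\max}]$. Its channel gain is $a>0$ and its unit power cost is $\gamma>0$. Put $\bar\gamma=\gamma\ln4$. SU $i\in\{1,\dots,N\}$ has received power $q_i>0$, energy cost $\beta_i>0$ and eavesdropping gain $b_i$. We number the SUs so that $b_1\ge\dots\ge b_N>0$, and set $b_{N+1}=0$. All parameters are common knowledge.

SU $i$ transmits for a fraction $\alpha_i\in[0,1]$ of the time and eavesdrops otherwise. As in [1], the destination admits a set $A$ of SUs, and $\alpha_i=0$ for $i\notin A$. The utilities are

$$u_0(P,\alpha)=C(aP)-\max_i\,(1-\alpha_i)C(b_iP)-\gamma P,\tag{2}$$

$$u_i=\alpha_im_i,\qquad m_i=C\Big(\frac{q_i}{1+aP+\sum_{j\prec i}\alpha_jq_j}\Big)-\beta_i.\tag{3}$$

We call $m_i$ the *margin* of SU $i$. It is negative whenever $P$ exceeds
$$Q_i=\frac1a\Big(\frac{q_i}{2^{2\beta_i}-1}-1\Big).$$

**Definition 1.** A *commitment* consists of a set $A$ and a joint law of $P$ and the priority order on $A$. The marginal law $\mu$ of $P$ is its *power law*. The SUs observe the commitment, but not the draw, and then act simultaneously. An *access rule* is a set $A$ together with a law $\rho$ of the order, drawn independently of $P$.

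Each access rule also defines a simultaneous game between the PU and the SUs. We refer to its equilibria as the NE under that rule.

Given a commitment, let $M_i(\alpha)=\mathbb Em_i$. This function does not depend on $\alpha_i$ and is nonincreasing in the other coordinates. Since $u_i$ is linear in $\alpha_i$, iterated elimination of strictly dominated strategies takes a simple form. Start from $R_i=[0,1]$ for $i\in A$ and $R_i=\{0\}$ otherwise, and let $R=\prod_iR_i$. For $i\in A$, replace $R_i$ by $\{1\}$ if $M_i>0$ throughout $R$, and by $\{0\}$ if $M_i<0$ throughout $R$. Repeat until nothing changes. By induction, every equilibrium among the SUs is supported on the final set $R$.

**Definition 2.** The *guarantee* of a commitment is $G=\min_{\alpha\in R}\mathbb Eu_0(P,\alpha)$.

For one SU, $R$ is the set of best responses, so this is the pessimistic criterion of [1]. For deterministic commitments, it gives the same optimal value as the worst equilibrium among the SUs, for every $N$ (Proposition 1).

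Let $S=\{i:R_i=\{1\}\}$. Then $\mathbf 1_S$ is the smallest element of $R$, and $u_0$ is nondecreasing in $\alpha$. Hence

$$G=\mathbb Eu_0(P,\mathbf 1_S),\qquad M_i(\mathbf 1_S)>0\quad(i\in S).\tag{4}$$

## IV. The Optimal Stackelberg Commitment

We first determine which power laws can support a given set of transmitting SUs. Call $\mu$ *feasible for $S$* if

$$\beta(T)\le\mathbb E_\mu C\Big(\frac{q(T)}{1+aP}\Big)\qquad\text{for all }T\subseteq S.\tag{5}$$

The following lemma collects standard polymatroid arguments.

**Lemma 1.**

(a) If a commitment has $M_i(\mathbf 1_S)\ge0$ for all $i\in S\subseteq A$, then its power law is feasible for $S$.

(b) If $\mu$ is feasible for $S\ne\emptyset$, there is a law $\rho$ on at most $|S|$ orders of $S$ such that $M_i(\mathbf 1_S)\ge0$ for all $i\in S$ under $\mu\times\rho$.

(c) It suffices to check (5) on the $|S|$ prefixes of $S$ sorted by decreasing $\beta_i/q_i$.

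*Proof.* (a) Sum the inequalities over $i\in T$. Removing the interference from $S\setminus T$ only increases the rates, and (1) then gives (5).

(b) The function $\varphi(x)=\mathbb E_\mu C(x/(1+aP))$ is concave and increasing, with $\varphi(0)=0$. So Fact 1 applies to $h(T)=\varphi(q(T))$ and $v=\beta$. The greedy vectors are the expected rate vectors of the orders. They lie in a hyperplane by (1), so Carathéodory's theorem reduces their number to at most $|S|$.

(c) Let $\psi$ interpolate linearly between the origin and the successive points $(q(T),\beta(T))$ of the prefixes. The greedy solution of the fractional knapsack problem gives $\beta(T)\le\psi(q(T))$ for every $T\subseteq S$. If $\psi\le\varphi$ at the interpolation points, then $\psi\le\varphi$ between them by concavity of $\varphi$. ∎

For $0\le k\le N$, let $S_k=\{1,\dots,k\}$ and define

$$f_k(P)=C(aP)-C(b_{k+1}P)-\gamma P,\qquad \Delta_x(P)=C(x)-C\Big(\frac{x}{1+aP}\Big).$$

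Thus $f_k(P)=u_0(P,\mathbf 1_{S_k})$. Both functions vanish at $P=0$, and $\Delta_x$ is strictly increasing for $x>0$.

Let $T_{k1},\dots,T_{kk}$ be the prefixes of $S_k$ in Lemma 1(c). Put $x_{kj}=q(T_{kj})$ and $s_{kj}=C(x_{kj})-\beta(T_{kj})$. Feasibility for $S_k$ now reads

$$\mathbb E_\mu\Delta_{x_{kj}}(P)\le s_{kj},\qquad j=1,\dots,k.\tag{6}$$

Call $k$ *viable* if all $s_{kj}>0$. In particular, $k=0$ is viable. For viable $k$, define

$$\theta_k(P)=\min\Big\{1,\ \min_{1\le j\le k}\frac{s_{kj}}{\Delta_{x_{kj}}(P)}\Big\},\qquad V_k=\max_{0\le P\le P^{\max}}\theta_k(P)f_k(P),\tag{7}$$

with $\theta_k(0)=1$ and $\theta_0\equiv1$. Set $V_k=0$ for all other $k$, and let

$$V^*=\max_{0\le k\le N}V_k.\tag{8}$$

The key step is that the Lagrangian of (6) has the same shape however many constraints there are.

**Lemma 2.** Let $b\ge0$, $x_j>0$ and $\lambda_j\ge0$, and put
$$L(P)=C(aP)-C(bP)-\gamma P-\sum_j\lambda_j\Delta_{x_j}(P).$$
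There are $0\le p_1\le p_2\le P^{\max}$ such that $L'>0$ on $(p_1,p_2)$, while $L$ is strictly decreasing on $[0,p_1]$ and on $[p_2,P^{\max}]$. If $\lambda=0$, one can take $p_1=0$. In particular, $L$ has at most one positive maximizer.

*Proof.* Write $z=1+aP$, $y=1+bP$ and $w_j=y/(z+x_j)$. Then
$$(\ln4)L'=\frac{a-b}{zy}-\bar\gamma-\sum_j\frac{\lambda_jax_j}{z(z+x_j)}.$$
Multiplying by $zy$ shows that $L'$ has the sign of

$$H=a-b-\bar\gamma zy-\sum_j\lambda_jax_jw_j.\tag{9}$$

We have $w_j'=\kappa_j/(z+x_j)^2$, where $\kappa_j=b(1+x_j)-a$ is a constant. Therefore

$$y^2H'=-\bar\gamma y^2(ay+bz)-\sum_j\lambda_jax_j\,\kappa_jw_j^2.\tag{10}$$

The constants $\kappa_j$ may have different signs, but in every case
$$(\kappa_jw_j^2)'=\frac{2\kappa_j^2w_j}{(z+x_j)^2}\ge0.$$
So every term on the right of (10) is nonincreasing in $P$.

If $\lambda=0$, then $H'<0$ and the claim holds with $p_1=0$. Otherwise (10) is strictly decreasing. For $b>0$ this follows from the first term, and for $b=0$ from $\kappa_j=-a\neq0$. Hence $H$ first strictly increases and then strictly decreases, where either phase may be absent. It follows that $\{H>0\}$ is an interval, possibly empty, and that $H$ has at most two zeros. This proves the claim. ∎

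Taking $\lambda=0$ shows that $f_k$ increases strictly up to a unique maximizer $\hat P_k$ and decreases strictly afterwards.

**Lemma 3.** Let $k$ be viable and let $P_k^*$ attain the maximum in (7). The maximum of $\mathbb E_\mu f_k$ over laws feasible for $S_k$ is $V_k$. The unique optimal law is
$$\mu_k=\theta_k(P_k^*)\,\delta_{P_k^*}+\big(1-\theta_k(P_k^*)\big)\,\delta_0.$$

*Proof.* The law $\delta_0$ satisfies (6) strictly, so Fact 2 applies. Let $v$ be the optimal value, $\lambda$ the multiplier, and $L=f_k-\sum_j\lambda_j\Delta_{x_{kj}}$. Every optimal $\mu$ satisfies
$$v=\mathbb E_\mu f_k\le\mathbb E_\mu L+\sum_j\lambda_js_{kj}\le\max L+\sum_j\lambda_js_{kj}=v.$$
Thus $\mu$ is supported on the maximizers of $L$, and constraint $j$ is tight whenever $\lambda_j>0$.

If $\lambda=0$, then $\mu=\delta_{\hat P_k}$. If some $\lambda_j>0$, Lemma 2 confines $\mu$ to $\{0,p_2\}$, and the equation $\mu(\{p_2\})\Delta_{x_{kj}}(p_2)=s_{kj}>0$ determines it. In both cases the optimal law is unique and on–off.

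Finally, the law $\theta\delta_P+(1-\theta)\delta_0$ is feasible exactly when $0\le\theta\le\theta_k(P)$, and its value is $\theta f_k(P)$. Since $f_k(0)=0$, the best such value is $V_k$, and $\mu_k$ attains it. ∎

**Lemma 4.** Suppose a commitment has $M_i(\mathbf 1_S)\ge0$ for all $i\in S\subseteq A$. Let $k$ be the largest index with $S_k\subseteq S$. Then its power law $\mu$ is feasible for $S_k$, and
$$\mathbb Eu_0(P,\mathbf 1_S)=\mathbb E_\mu f_k\le V_k.$$

*Proof.* Feasibility follows from Lemma 1(a). The equality holds because the largest eavesdropping gain outside $S$ is $b_{k+1}$. If $k$ is viable, apply Lemma 3. Otherwise some $s_{kj}\le0$, so (6) forces $\mu=\delta_0$ and the utility is $0=V_k$. ∎

Let $k^*$ be the smallest maximizer in (8). It is viable because $V_0\ge0$. Write $S^*=S_{k^*}$, $\mu^*=\mu_{k^*}$ and $\mu^\epsilon=(1-\epsilon)\mu^*+\epsilon\delta_0$.

**Theorem 1.** For every $N$ and all parameter values, the supremum of the guarantee over all commitments is $V^*$. More precisely:

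(a) No commitment has guarantee above $V^*$. No commitment gives the PU more than $V^*$ at an equilibrium of the SUs with $\alpha\in\{0,1\}^N$.

(b) There is an access rule $(S^*,\rho^*)$, using at most $\max\{1,k^*\}$ orders, with the following property. For every $\epsilon\in(0,1)$, the on–off law $\mu^\epsilon$ makes $\alpha_i=1$ strictly dominant for every admitted SU. Each admitted SU obtains positive utility, and the PU obtains $(1-\epsilon)V^*$.

*Proof.* (a) Apply Lemma 4. Its hypothesis holds by (4) for the first claim, and by the equilibrium condition for the second.

(b) The case $k^*=0$ is immediate. If $k^*\ge1$, then $V^*>V_0\ge0$, so $\mu^*\ne\delta_0$. Lemma 1(b) provides $\rho^*$ with $M_i(\mathbf 1_{S^*})\ge0$ under $\mu^*\times\rho^*$. Margins decrease strictly in $P$, so these inequalities become strict under $\mu^\epsilon\times\rho^*$. By monotonicity, $M_i(\alpha)>0$ for every profile $\alpha$ of the admitted SUs. The PU obtains $\mathbb E_{\mu^\epsilon}f_{k^*}=(1-\epsilon)V^*$. ∎

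We call the limiting profile $(\mu^*\times\rho^*,\mathbf 1_{S^*})$ the *Stackelberg outcome*. As in [1], the parameter $\epsilon$ serves only to break the followers' ties.

**Remark 1.** Computing $V^*$ takes at most $N+1$ one-dimensional maximizations, and the positive superlevel sets of each objective are intervals. Indeed, for $v>0$ the condition $\theta_kf_k\ge v$ means that $f_k\ge v$ and $f_k-(v/s_{kj})\Delta_{x_{kj}}\ge0$ for all $j$. By Lemma 2, each of these conditions defines an interval in $(0,P^{\max}]$.

**Remark 2.** With a deterministic order, the SUs have an equilibrium in $\{0,1\}^N$, obtained by choosing best responses in order of priority. So $V^*$ also bounds the PU's utility at the worst SU equilibrium for every deterministic order and every power law.

For comparison, we solve the deterministic problem of [1] for heterogeneous SUs. Let $V^{\rm det}$ be the supremum of the PU's utility at the worst SU equilibrium, over admitted sets, deterministic orders and constant powers. Put $e_i=q_i/(1-2^{-2\beta_i})$, give priority to smaller $e_i$, and define
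$$Q^{(k)}=\frac1a\Big(\min_{i\in S_k}\big[e_i-q(\{j\in S_k:j\preceq i\})\big]-1\Big),\qquad k\ge1.$$
This order is Jackson's earliest-due-date rule [14]. It is also known in uplink decoding; see [15, Proposition 2].

**Proposition 1.** $V^{\rm det}$ is the largest of $V_0$ and the numbers $f_k(\min\{Q^{(k)},\hat P_k\})$ with $Q^{(k)}>0$. It is also the supremum of the guarantee over deterministic commitments.

*Proof.* When $S_k$ transmits, $m_i\ge0$ is equivalent to
$$1+aP\le e_i-q(\{j\in S_k:j\preceq i\}).$$
If $i$ immediately precedes $j$ and $e_i\ge e_j$, exchanging them does not decrease the minimum of the right-hand sides. Hence some order supports $S_k$ exactly when $P\le Q^{(k)}$.

For the upper bound, take the equilibrium $\mathbf 1_S$ of Remark 2 and the largest $k$ with $S_k\subseteq S$. The PU obtains $f_k(P)$. If $k\ge1$, removing the users in $S\setminus S_k$ shows that $P\le Q^{(k)}$. If $Q^{(k)}\le0$, this forces $P=0$ and utility $0\le V_0$. Otherwise the bound follows from the shape of $f_k$.

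Conversely, admitting nobody yields $V_0$. Admitting $S_k$ in the stated order makes transmission strictly dominant for all $P<Q^{(k)}$. The guarantee never exceeds the utility at the worst equilibrium, and the two agree for these commitments. ∎

## V. Two-Player Game

Let $N=1$, and drop the index from $q,\beta,b,Q,\alpha$. As in the two-player game of [1], the SU is now always admitted. Its margin $m(P)$ is strictly decreasing and has the sign of $Q-P$. The index $k=1$ is viable exactly when $Q>0$.

The value is still $V^*$. If $Q>0$ and $V_1\ge V_0$, we take $(\mu_1,\alpha=1)$ as the Stackelberg outcome. Mixing $\mu_1$ with $\delta_0$ makes this response strict. Otherwise we take $(\delta_{\hat P_0},\alpha=0)$. Here $\alpha=0$ is a best response, because $\hat P_0<Q$ would imply $Q>0$ and $V_1\ge f_1(\hat P_0)\ge V_0$.

**Theorem 2.** Let $N=1$.

(a) $V^*$ is the maximum of $\mathbb Eu_0$ over all joint laws of $(P,\alpha)$ with $\mathbb Eu_1\ge0$.

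(b) The Stackelberg outcome dominates every correlated equilibrium, and hence every NE.

(c) If the SU leads and obtains positive utility against a best response of the PU, then the PU obtains no more than at any NE.

(d) $V^*>V^{\rm det}$ if and only if $0<Q<\hat P_1$, $V_1>V_0$, and

$$f_1'(Q)\,\Delta_q(Q)>f_1(Q)\,\Delta_q'(Q).\tag{11}$$

*Proof.* (a) We have $u_0=\alpha f_1+(1-\alpha)f_0$. Let $\bar\alpha=\mathbb E\alpha$. If $\bar\alpha>0$, the condition $\mathbb Eu_1\ge0$ says that the law of $P$ reweighted by $\alpha/\bar\alpha$ is feasible for $S_1$. Hence $\mathbb E[\alpha f_1]\le\bar\alpha V_1$ by Lemma 4, and this also holds when $\bar\alpha=0$. Moreover, $\mathbb E[(1-\alpha)f_0]\le(1-\bar\alpha)V_0$. So $\mathbb Eu_0\le V^*$, and the Stackelberg outcome attains this bound.

(b) Suppose $P<P'$ are best responses to $\alpha$ and $\alpha'$, respectively. Adding the two optimality inequalities gives $(\alpha'-\alpha)(C(bP')-C(bP))\ge0$, so

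$$\alpha\le\alpha'.\tag{12}$$

In a correlated equilibrium, $\mathbb Eu_1\ge0$, so (a) gives the comparison for the PU. Almost surely, $P$ is a best response to $g(P)=\mathbb E[\alpha\mid P]$. By (12), $g$ is nondecreasing on a set of full measure. Since $m$ is decreasing, Chebyshev's association inequality yields
$$\mathbb Eu_1=\mathbb E[g(P)m(P)]\le\bar\alpha\,\mathbb Em.$$
The SU can deviate to $\alpha=1$, so also $\mathbb Eu_1\ge\mathbb Em$.

If $\mathbb Eu_1=0$, the comparison for the SU is immediate. If $\mathbb Eu_1>0$, the two inequalities force $\bar\alpha=1$. Then $P=\hat P_1<Q$ almost surely. In that case $\mu_1=\delta_{\hat P_1}$ and $V_1\ge V_0$, so the equilibrium is the Stackelberg outcome itself.

(c) Let $\alpha^L$ be the mean of the SU's commitment, and $\alpha^{\rm NE}$ its mean action at an NE. Since $\max_Pu_0(P,\alpha)$ is nondecreasing in $\alpha$, it suffices to show $\alpha^L\le\alpha^{\rm NE}$. We may assume $\alpha^{\rm NE}<1$. The expected margin at the NE is then nonpositive, so some best response to $\alpha^{\rm NE}$ is at least $Q$. Positive utility for the leading SU requires a best response to $\alpha^L$ below $Q$. Now apply (12).

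(d) If $Q\le0$ or $Q\ge\hat P_1$, Proposition 1 gives $V^*=V^{\rm det}$. Let $0<Q<\hat P_1$. Then $V^{\rm det}=\max\{V_0,f_1(Q)\}$, so it remains to show that $V_1>f_1(Q)$ is equivalent to (11).

For $P\le Q$ we have $\theta_1f_1=f_1\le f_1(Q)$. For $P>Q$ we have $\theta_1(P)=\Delta_q(Q)/\Delta_q(P)$. Put $\lambda=f_1(Q)/\Delta_q(Q)>0$ and $L=f_1-\lambda\Delta_q$, so that $L(0)=L(Q)=0$. Then $V_1>f_1(Q)$ exactly when $L$ is positive somewhere beyond $Q$.

Condition (11) says $L'(Q)>0$, which suffices. If $L'(Q)\le0$, then $Q\notin(p_1,p_2)$ in Lemma 2. Also $Q\notin(0,p_1]$, since $L<0$ there. Thus $Q\ge p_2$, and $L<0$ beyond $Q$. ∎

Parts (b) and (c) give the conclusion of [1, Theorem 3] for the better outcome. Both players accept the PU's leadership, and the PU gains nothing over Nash play by granting the SU a profitable lead.

**Example 1.** Let $a=b=1$, $q=3$, $\beta=\frac12$, $P^{\max}=255$ and $\gamma=10^{-3}$. Then $Q=2$, and the Stackelberg value of [1] is $f_1(2)<0.8$. If the PU uses power $255$ with probability $\frac12$ and is silent otherwise, the SU's expected margin is $\frac12C(3/256)>0$. The SU therefore transmits throughout, and the PU obtains $1.8725$.

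## VI. Multiple-User Game

### A. Equilibrium Analysis

Lemma 6 of [1] asserts that no SU is worse off at the Stackelberg equilibrium than at an NE. This fails for heterogeneous SUs, with or without randomization.

**Example 2.** Let $a=b_1=b_2=1$, $q=(2,12)$, $\beta=(\frac12,\frac12)$, $\bar\gamma=\frac14$ and $P^{\max}=3$. Give SU 1 priority. Then $(P,\alpha_1,\alpha_2)=(1,\frac12,1)$ is an NE. Indeed, SU 1 has zero margin, SU 2 has margin $C(4)-\frac12>0.66$, and $P=1$ maximizes $\frac12C(P)-\gamma P$.

Here $V_0=V_1=0$. The law $\delta_1$ is feasible for $S_2$, and the constraint for $\{1\}$ is tight. For $L=f_2-\Delta_2$, formula (9) gives $H=z(2-z)/(4(z+2))$, so $P=1$ maximizes $L$. Hence every feasible law has $\mathbb Ef_2\le L(1)+\Delta_2(1)=f_2(1)$. Thus $\mu^*=\delta_1$ and $V^*=f_2(1)>0$.

By Lemmas 3 and 4 and compactness, commitments whose guarantees tend to $V^*$ eventually make both SUs transmit, and their power laws tend to $\delta_1$. This includes the commitments $P=1-\epsilon$ of [1]. By (1), the sum of the two nonnegative SU utilities tends to $C(7)-1=\frac12$. So SU 2 is strictly worse off than at the NE.

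SU 2 cannot restore the NE on its own, however. This suggests asking whether any group of SUs can gain by refusing to follow.

Fix the access rule $(S^*,\rho^*)$ of Theorem 1, with $k^*\ge1$. SUs outside $S^*$ obtain zero under any timing. For nonempty $D\subseteq S^*$, define the *refusal game* $\mathcal G_D$ as follows. The members of $D$ choose independent, possibly mixed, strategies $\sigma_D$ at the same time as the PU announces a power law $\mu$. The other admitted SUs observe only $\mu$ and then act. The PU evaluates $\mu$ by the guarantee $G_D(\mu,\sigma_D)$, defined as in Definition 2 with the strategies of $D$ held at $\sigma_D$.

An *$\eta$-equilibrium* of $\mathcal G_D$ is a pair $(\mu,\sigma)$ in which $\sigma$ is an equilibrium among the SUs under $\mu\times\rho^*$, and $\mu$ maximizes $G_D(\cdot,\sigma_D)$ to within $\eta$. For $D=S^*$ and $\eta=0$, these are the NE under the rule $(S^*,\rho^*)$.

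**Theorem 3.** For every $\tau>0$ there is $\eta>0$ such that, for every nonempty $D\subseteq S^*$, each $\eta$-equilibrium of $\mathcal G_D$ satisfies at least one of the following:

(i) Some member of $D$ obtains zero utility.

(ii) All admitted SUs transmit throughout, and every player's utility is within $\tau$ of its utility at the Stackelberg outcome.

At an exact equilibrium, either (i) holds or the outcome is the Stackelberg outcome. In particular, no exact equilibrium of $\mathcal G_D$ makes all members of $D$ strictly better off than following.

*Proof.* Equilibrium utilities of SUs are nonnegative. Suppose (i) fails. Then every member of $D$ has positive expected margin and plays $\alpha_i=1$. By Theorem 1(b), the PU can guarantee $(1-\epsilon)V^*$ against these strategies for every $\epsilon\in(0,1)$. Hence

$$G_D(\mu,\sigma_D)\ge V^*-\eta.\tag{13}$$

Let $S$ consist of $D$ and the other SUs whose surviving strategy set is $\{1\}$. As in (4), we have $G_D(\mu,\sigma_D)=\mathbb Eu_0(P,\mathbf 1_S)$ and $M_i(\mathbf 1_S)>0$ for $i\in S\setminus D$. Under $\sigma$, we have $\alpha\ge\mathbf 1_S$ almost surely. Margins are nonincreasing in $\alpha$, so $M_i(\mathbf 1_S)>0$ for $i\in D$ as well.

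Let $k\le k^*$ be the largest index with $S_k\subseteq S$. By Lemma 4 and (13), $\mu$ is feasible for $S_k$ and
$$V^*-\eta\le\mathbb E_\mu f_k\le V_k.$$
Since $k^*$ is the smallest maximizer, $V^*-\max_{k<k^*}V_k>0$. For $\eta$ below this gap, we obtain $k=k^*$ and $S=S^*$.

So $\mu$ solves the problem of Lemma 3 for $k^*$ to within $\eta$. If $\eta=0$, uniqueness gives $\mu=\mu^*$. Along any sequence of such equilibria with $\eta\to0$, every weak limit point of the power laws is feasible and optimal, and so equals $\mu^*$. By compactness, the laws converge to $\mu^*$. All utilities at $\mathbf 1_{S^*}$ are weakly continuous in $\mu$, which proves (ii) for small enough $\eta$. ∎

In case (i), that member is strictly worse off than under any commitment of Theorem 1(b). The theorem constrains every equilibrium of $\mathcal G_D$; it does not assert that one exists for each $D$.

### B. The High-Power Regime

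Fix $a$ and the SU parameters, and let $\Gamma=\min\{P^{\max},1/\gamma\}$ grow. With $[x]^+=\max\{x,0\}$, define

$$d=\Big[1-\max_{j}\frac{\beta(T_{Nj})}{C(x_{Nj})}\Big]^+,\qquad B=\max\Big\{C(a[Q_1]^+),\ \tfrac12\log_2\frac a{b_1}\Big\}.$$

The proof of Lemma 1(c), applied to $\varphi=(1-d)C$, shows that $d>0$ exactly when $\beta(T)<C(q(T))$ for all nonempty $T$. This says that the cost vector lies strictly inside the SUs' capacity region when the PU is silent.

**Theorem 4.**

(a) $V^*=d\,C(a\Gamma)+O(1)$ as $\Gamma\to\infty$.

(b) Under every access rule, the PU obtains at most $B$ at every NE. The same bound holds at every SU equilibrium after a commitment to constant power.

(c) Suppose $d>0$ and $a>b_1$. For all sufficiently large $\Gamma$ and all $\epsilon\in(0,\frac12]$, each of the $N+1$ players strictly prefers the outcome of Theorem 1(b) to every NE under every access rule.

*Proof.* (a) For $k<N$, we have $0\le V_k\le[\frac12\log_2(a/b_N)]^+$. If $N$ is not viable, then $d=V_N=0$ and we are done. Otherwise $d=\min_js_{Nj}/C(x_{Nj})$.

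Let $F=\max f_N\ge0$. Taking $P=\Gamma$ gives $F\ge C(a\Gamma)-1$. A power $P=t\Gamma$ with $t>1$ is available only if $\Gamma=1/\gamma$, and then
$$f_N(P)\le C(a\Gamma)+\tfrac12\log_2t-t\le C(a\Gamma).$$
Hence $C(a\Gamma)-1\le F\le C(a\Gamma)$.

Since $\Delta_x\le C(x)$, we have $\theta_N\ge d$ and $V_N\ge dF$. For the converse, let $j$ attain the minimum defining $d$, and put $x=x_{Nj}$ and $z=1+aP$. The inequalities $\theta_N\Delta_x\le s_{Nj}$ and $\theta_N\le1$ give $\theta_N\le d+C(x/z)/C(x)$. Wherever $f_N\ge0$, it follows that
$$\theta_Nf_N\le dF+\frac{C(x/z)\,C(aP)}{C(x)}\le dF+\frac{x}{(\ln4)^2C(x)}\cdot\frac{\ln z}{z}.$$
The last term is bounded for $z\ge1$.

(b) If $P>Q_1$ almost surely, then $\alpha_1=0$ and $u_0\le C(aP)-C(b_1P)\le B$. Otherwise $P\le Q_1$ with positive probability. In both settings, almost every power used yields the PU's equilibrium utility. That utility is therefore at most $C(aQ_1)\le B$.

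(c) By (a), for large $\Gamma$ we have $k^*=N$ and $V^*/2>B$. So the PU strictly gains, and every SU has positive utility by Theorem 1(b). It remains to show that all SUs obtain zero at every NE.

Since $a>b_1$, the function $f_0$ is strictly increasing on $[0,1+\max_iQ_i]\subseteq[0,P^{\max}]$ for large $\Gamma$. Moreover,
$$u_0(P,\alpha)-f_0(P)=\min_i\big[C(b_1P)-(1-\alpha_i)C(b_iP)\big]$$
is nondecreasing in $P$, because $b/(1+bP)$ increases with $b$. Thus every best response of the PU exceeds $\max_iQ_i$, and no SU transmits. ∎

**Remark 3.** When $d>0$, the commitment that admits all SUs does not involve the gains $b_i$. The pre-log factor $d$ is therefore achievable even if these gains are hidden from the PU, a case studied numerically for one SU in [1].

### C. When the Primary User Prefers to Lead

By Theorems 2 and 4, $V^*$ is at least the PU's utility at every NE when $N=1$, and also when $d>0$ and $\Gamma$ is large. The same holds in the uniform case considered in [1].

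**Proposition 2.** If all $q_i$ are equal and all $\beta_i$ are equal, then the PU obtains at most $V^*$ at every NE under every deterministic order.

*Proof.* Let $S$ be the set of SUs whose action is not almost surely zero. Their expected margins are nonnegative. If $i\prec j$ both belong to $S$, then $i$ has a strictly larger expected margin than $j$, so $\alpha_i=1$. Raising the action of the last member of $S$ to $1$ changes no margin in $S$ and does not decrease $u_0$. Lemma 4 now applies. ∎

Some restriction is necessary, as the final example shows.

**Example 3.** Let $a=b_1=b_2=1$, $q=(30,25)$, $\beta=(2,1)$, $\bar\gamma=0.1$ and $P^{\max}=3$. Then $V_0=V_1=0$. Since $C(55)<3$, the index $2$ is not viable, so $V^*=V^{\rm det}=0$. With priority to SU 1, the profile $(1,\frac15,1)$ is an NE: the margins are $0$ and $C(25/8)-1>0$, and $P=1$ maximizes $\frac15C(P)-\gamma P$. The PU obtains $0.1-0.1/\ln4>0$.

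Thus a PU that can rely on indifferent SUs to choose particular fractional actions may earn more than $V^*$. Theorem 1 does not claim optimality under that assumption.

## VII. Conclusion

We solved the cognitive eavesdropper game under randomized commitment and worst-case undominated responses. For any number of heterogeneous SUs, it is optimal to admit an initial segment of the strongest eavesdroppers, randomize over at most $N$ decoding orders, and use on–off power. With one SU, the outcome dominates every correlated equilibrium. With several SUs, Pareto dominance can fail, but under the optimal access rule no coalition strictly gains at an equilibrium by refusing to follow. When the SUs' costs lie strictly inside their capacity region, the PU's utility grows logarithmically with affordable power, whereas the equilibria of [1] keep it bounded. The optimal commitment when the destination can also enforce fractional transmission times remains open.
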